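# Chorus: Federated Clustering from Logarithmically Many Anonymous Centroids

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised federated learning methods such as Orchestra protect a client by releasing only the centroids of $L$ equally sized groups of its representations. The server must find $G$ global clusters from these centroids. Existing guarantees of near-optimality assume that each client sees few clusters, or take $L$ much larger than $G$. We show that $L=O(\varepsilon^{-2}\log G)$ centroids per client suffice to come within $\varepsilon$ of the centralized optimum. This holds under arbitrary heterogeneity, without separation assumptions, and with a number of clients independent of the dimension. In our protocol, *Chorus*, clients group their data at random and the server undoes the averaging. In contrast, optimal local clustering fails for every $L$, whatever the server does. We also prove matching lower bounds for random grouping at constant accuracy. Even with unlimited clients, $\Omega(\log G)$ centroids per client are necessary. For groups of size $\kappa\ge\log G$, the federation needs $\kappa^{\Theta(\log G)}$ centroids in total.

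## 1. Introduction

Cross-device federated learning (FL) involves many clients whose data are unlabelled and heterogeneous. Lubana et al. (2022) proposed Orchestra for this setting. Each client splits its representations into $L$ clusters of equal size $\kappa$ and shares their centroids. The server then splits the centroids into $G$ global clusters, which supervise further training. Every shared vector averages $\kappa$ samples, and this is the method's anonymity guarantee.

The analysis of Orchestra assumes that this pipeline largely reproduces the clustering of the pooled data. The support for the assumption is a theorem of Dennis et al. (2021), which needs separated clusters and few clusters on each client. Yet the experiments use $L$ far below $G$, for instance $L=8$ and $G=64$. This raises a basic question: *how many anonymous centroids must a client send before the federation can be clustered as well as if its data were pooled?*

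One might expect at least one centroid for each cluster present on a client. We show that logarithmically many suffice, and that they can be obtained with no local clustering at all. Our contributions are as follows.

- **Limits of Local Clustering (§3):** If clients cluster optimally, no value of $L$ and no server gives small error on all federations. If the server treats centroids as data, preserving clustering costs to accuracy $\varepsilon$ requires $\kappa L\ge G^{\Omega(1/\varepsilon^2)}$, for any grouping rule.
- **Logarithmically Many Centroids Suffice (§4):** From the centroids of random groups, Chorus builds a weighted point set that preserves all $G$-means costs, up to a common shift, with error $O(\sqrt{\log G/L})$. The guarantee also covers equal-size global clusters.
- **Matching Lower Bounds (§5):** With fewer than $c\log G$ random groups per client, two federations with very different clusterings can send identically distributed messages. We also determine the required number of clients, up to a constant in the exponent, when $\kappa\ge\log G$.

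## 2. Preliminaries

**Clustering from Centroids:** Clustering locally and then clustering the weighted centers loses a constant factor when $L\ge G$ (Guha et al., 2003). Dennis et al. (2021) recover separated clusters when each client holds few of them. Centroid summaries of size $G^{O(1/\varepsilon^2)}$ preserve costs in any dimension (Feldman et al., 2013; Barger & Feldman, 2016). For anonymous groups, replacing points by centroids changes the covariance by $\Theta(1/\sqrt{\log L})$ in the worst case (Boedihardjo et al., 2024; Jain et al., 2023). In all of these works, centroids stand in for data. Nie et al. (2026) study federated balanced clustering with different messages, namely noisy objective values exchanged over many iterations.

**Learning from Aggregates:** A single distribution can be recovered from sums of its independent samples by taking a root of a transform (Linton & Whang, 2002; Meister, 2007). Buchmann & Grübel (2003) invert compound sums by a convolution series. Taking a root does not commute with mixing over clients, so these methods do not apply to a heterogeneous federation. Learning from many sources with a few *raw* samples each is studied by Tian et al. (2017) and Vandermeulen & Scott (2019).

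**Borrowed Tools:** Estimating a nonsmooth functional through polynomial approximation goes back to Lepski et al. (1999). Our symmetrization step is from Halmos (1946). We decompose a measure through a Gaussian channel, as El Alaoui & Montanari (2022) do. The lower bounds use soft covering (Wyner, 1975; Cuff, 2013) and Lindeberg's replacement method. Lemma 5.2 was suggested by the interpolation formula of Kergin (1980).

**Notations:** A *federation* consists of $K$ clients. Client $k$ holds an arbitrary multiset of at least $n=\kappa L$ points in the unit ball of $\mathbb R^D$, with uniform distribution $\mu_k$. The pooled distribution is $\mu=\frac1K\sum_k\mu_k$. Under *random grouping*, each client independently draws $n$ of its points without replacement, cuts the sequence into $L$ groups of size $\kappa$, and sends the $L$ centroids. A *server* is any randomized function of the messages.

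For centers $C=(c_1,\dots,c_G)$ in the unit ball, the $G$-means cost is $\mathbb E_\mu\min_g\|x-c_g\|^2$. The *equal-size* cost is the least mean squared distance of a fractional assignment that gives mass $1/G$ to each center. For either cost, the excess $\mathrm{exc}(\mu,C)$ is the cost of $C$ minus the optimal cost. We assume $G\ge2$. Logarithms are natural, and $\|\cdot\|_1$ is the total variation norm of a signed measure.

## 3. Local Centroids: What Gets Lost in the Mix

We first need to say when one distribution can replace another for clustering.

**Definition 3.1** (Clustering Distance). Let $\mathcal F_G$ be the set of functions $F(x)=\max_{g\le G}(\langle c_g,x\rangle+b_g)$ with $\|c_g\|\le1$. For distributions on the unit ball, define
$$d_G(\mu,\nu)=\sup_{F\in\mathcal F_G}|\mathbb E_\mu F-\mathbb E_\nu F|.$$

The $G$-means cost equals $\mathbb E\|x\|^2-2\mathbb EF$ with $b_g=-\|c_g\|^2/2$. By transport duality, the equal-size cost has the same form, with $\mathbb EF$ minimized over zero-sum changes to the $b_g$. For either cost, the values under $\mu$ and $\nu$ therefore differ by a constant independent of $C$, up to an error of $2d_G$. Hence
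$$\mathrm{exc}(\mu,C)\le \mathrm{exc}(\nu,C)+4\,d_G(\mu,\nu).\tag{1}$$

Both stages of the usual pipeline obstruct a general guarantee. We start with the clients.

**Proposition 3.2.** *Let $\kappa$ be even, $L\ge1$ and $K\ge8G$. Suppose every client sends the centroids of its optimal partition into $L$ groups of size $\kappa$. For every server, there is a federation on which the expected $G$-means excess is at least $1/8$.*

*A direction can be the least important one on every client and still be the most important one in the federation.* Local clustering erases such a direction. The second obstruction is at the server, and it applies however the groups are chosen.

**Proposition 3.3.** *For all $\kappa\ge2$, $L$ and $K$, there is a federation such that, under any grouping rule, the distribution $\nu$ of the shared centroids satisfies*
$$d_G(\mu,\nu)\ge c\min\Big\{1,\sqrt{\log G/\log(\kappa L)}\Big\},$$
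*where $c>0$ is an absolute constant.*

We therefore change both stages. Clients group at random, and the server decodes the centroids before it clusters.

## 4. Method: How to Hear Every Voice in a Chorus

**Undoing the Averages:** From a client's message, the server knows its group sums $S_1,\dots,S_L$. It forms the signed measure
$$\hat\mu_k=\sum_{j=0}^{L}\binom{1/\kappa}{j}\,(\delta_{S_1}-\delta_0)*\cdots*(\delta_{S_j}-\delta_0),\tag{2}$$
where $*$ is convolution and the term $j=0$ is $\delta_0$. This is the binomial series of a $\kappa$-th convolution root, with a different group used for each factor.

**Lemma 4.1.** *Under random grouping, $\mathbb E\int p\,d\hat\mu_k=\int p\,d\mu_k$ for every polynomial $p$ of degree at most $L$.*

For example, in one dimension (2) estimates the second moment by $S_1^2/\kappa-(\kappa-1)S_1S_2/\kappa^2$. The identity is exact on each client. *Averaging over clients therefore removes noise, and heterogeneity introduces no bias.*

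**Pipeline:** Put $\sigma^2=6/L$ and $M=8^L$. Let
$$\ell_z(x)=\exp\big(\langle x,z\rangle/\sigma-\|x\|^2/2\sigma^2\big),$$
and let $p_z$ be its Taylor polynomial in $x$ of degree $L-1$ at the origin.

1. Clients send centroids under random grouping. The server forms $\hat\mu=\frac1K\sum_k\hat\mu_k$.
2. It draws independent $z_1,\dots,z_M\sim N(0,I_D)$ and computes $\hat u(z_j)=\int(1,x)\,p_{z_j}(x)\,d\hat\mu(x)\in\mathbb R\times\mathbb R^D$.
3. It projects each $\hat u(z_j)$ onto the cone $\{(w,v):\|v\|\le w\}$, obtaining $(w_j,v_j)$.
4. It outputs the distribution $\nu$ with mass proportional to $w_j$ at $v_j/w_j$. If all $w_j$ vanish, it outputs $\delta_0$.

The protocol has one round and does not depend on $G$. The server uses $O(16^LKLD)$ arithmetic operations, which is polynomial in the size of its input under the hypothesis below.

**Theorem 4.2.** *Let $K\ge(6\kappa L)^{2L}$. For every dimension, every federation and every $G$, the output of Chorus satisfies*
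$$\mathbb E\,d_G(\mu,\nu)\le\sqrt{\frac{12\log G}{L}}+48\cdot2^{-L/2}.$$

By (1), some $L=O(\varepsilon^{-2}\log G)$ makes an optimal clustering of $\nu$ have expected excess at most $\varepsilon$ on the pooled data. This holds for both costs. *The number of centroids per client does not depend on the group size, the dimension or the heterogeneity.* Compared with Proposition 3.3, the denominator improves from $\log L$ to $L$.

## 5. Lower Bounds: The Smallest Choir

If all clients sample independently from one distribution, the law of a single centroid determines that distribution: take the $\kappa$-th root of the moment generating function. The next theorem shows that a little heterogeneity raises the requirement from one centroid to $\Omega(\log G)$. It also shows that a large federation is unavoidable.

**Theorem 5.1.** *There are absolute constants $c,\varepsilon_0>0$ such that the following holds for all large $G$, under random grouping and for either cost. Suppose that*

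- *(a) $2\le\kappa\le G^c$, $L\le c\log G$, and $K$ is any sufficiently large number; or*
- *(b) $\kappa\ge\log G$ and $KL\le\kappa^{c\log G}$.*

*Then every server has expected excess at least $\varepsilon_0$ on some federation in dimension $O(\log G)$.*

Fix $\varepsilon<\varepsilon_0$. For $2\le\kappa\le G^c$, Theorems 4.2 and 5.1 place the threshold at $L=\Theta(\log G)$. If also $\kappa\ge\log G$, the number of clients needed at this threshold is $\kappa^{\Theta(\log G)}$, and Chorus attains both bounds.

Part (a) allows unlimited clients, so it needs two message distributions that are *exactly* equal. We start from two data distributions whose messages are nearly equal in law. We then cancel the remaining difference using a $G^{-\Omega(1)}$ fraction of atypical clients. The cancellation has to work for all groupings at once while keeping the data bounded. The following identity provides it.

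**Lemma 5.2.** *Let $\kappa\ge2$ and $n=\kappa L$. There is a polynomial $R$ in $n-1$ variables with these properties.*

1. *$R=1$ whenever $\kappa-1$ of the variables equal $1$ and the others can be split into $L-1$ sets of $\kappa$ equal variables.*
2. *Every monomial of $R$ has degree in $(L,2L]$.*
3. *The absolute values of its coefficients sum to at most $64^L$.*

Each variable will represent a transfer from one sample to another. A transfer within a group leaves the message unchanged, so property 1 says that $R$ is invisible to the server. Property 2 makes every term move the first sample far enough to hide which distribution it came from. Property 3 bounds the price, and it is the source of the threshold $\log G$.

## 6. Conclusion

Logarithmically many anonymous centroids per client are enough to cluster an arbitrary large federation almost optimally. For random grouping, this number cannot be reduced. Optimal local clustering can discard information that random grouping retains.

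The results have limits. They concern additive error on fixed, bounded representations, and say nothing about the training of the encoder. Anonymity here means averaging over $\kappa$ samples, which does not imply differential privacy. The number of clients required is very large, as Theorem 5.1(b) shows it must be for random groups. The lower bounds do not cover data-dependent grouping, where the choice of partition can itself carry information. We do not determine the optimal dependence on $\varepsilon$.

# Appendix

## A. Deferred Proofs

We will use the following elementary bound. If $y$ is a multiple of a unit vector $u$, then
$$\|x\|^2-\|x-y\|^2\le\langle x,u\rangle^2.\tag{3}$$

### A.1. Propositions 3.2 and 3.3

*Proof of Proposition 3.2.* Take $2KL$ orthonormal vectors. Name half of them $e_{kg}$, for $k\le K$ and $g\le L$, and choose $f$ uniformly from the other half. For each $g$, client $k$ holds $\kappa/2$ copies of each of the two unit vectors $\frac{\sqrt3}2e_{kg}\pm\frac12f$.

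These two locations are at distance $1$, and all other pairs of locations are farther apart. The variance of a group is half the mean squared distance over its ordered pairs. No location fills more than half of a group, so this variance is at least $1/4$. Equality holds only if the group consists of the points of one index $g$. The messages are therefore the vectors $\frac{\sqrt3}2e_{kg}$, and the server's centers are independent of $f$.

Averaged over $f$, the second moment matrix of $\mu$ has operator norm at most $1/(KL)$. By (3), the expected cost of the server's centers is at least $1-G/(KL)\ge7/8$. The centers $\pm f/2$ have cost $3/4$. ∎

*Proof of Proposition 3.3.* In dimension $D=\Theta(\log\max\{n,G\})$, there are $n$ unit vectors with pairwise inner products at most $1/2$. Give these to every client. A centroid of $\kappa$ of them has squared norm at most $\frac12+\frac1{2\kappa}\le\frac34$.

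Let $F(x)=\max_{g\le G}\langle u_g,x\rangle$, where the $u_g$ are independent uniform unit vectors. By rotation invariance, $\mathbb EF(x)=\gamma\|x\|$, and the standard estimate for this maximum gives $\gamma=\Omega(\sqrt{\log G/D})$. The mean of $\mathbb E_\mu F-\mathbb E_\nu F$ is thus at least $\gamma(1-\sqrt3/2)$. ∎

### A.2. Lemma 4.1

*Proof.* Suppose first that the $n$ points are independent samples from a finitely supported law. On polynomials of degree at most $L$, define $(Tp)(y)=\mathbb E\,p(y+x)$. The operator $T-I$ lowers the degree, so $(T-I)^{L+1}=0$. The group sums are independent, which gives
$$\mathbb E\int p\,d\hat\mu_k=\sum_{j=0}^L\binom{1/\kappa}{j}\big((T^\kappa-I)^jp\big)(0)=(Tp)(0).$$
The last step substitutes $s=T-I$ into the formal identity $\sum_j\binom{1/\kappa}{j}((1+s)^\kappa-1)^j=1+s$.

Now set $h(x_1,\dots,x_n)=\int p\,d\hat\mu_k-\frac1n\sum_ip(x_i)$, and fix $x_1,\dots,x_n$. Under independent sampling from $\sum_iw_i\delta_{x_i}$, the mean of $h$ is a homogeneous polynomial of degree $n$ in $w$. We have shown that it vanishes on the simplex, so it is the zero polynomial. Its coefficient of $w_1\cdots w_n$ is the sum of $h$ over all orderings of $x_1,\dots,x_n$. Hence $h$ has mean zero under a random ordering. Averaging over the client's choice of $n$ points finishes the proof. ∎

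### A.3. Theorem 4.2

*Proof.* Since $d_G\le2$, we may assume $L\ge3\log G$, which implies $G\le2^{L/2}$. We may also restrict $\mathcal F_G$ to offsets $|b_g|\le1$. Indeed, a common shift of the offsets does not affect $d_G$, and a piece whose offset is more than $2$ below the largest is never active on the ball.

For such $F$, put $\bar F(w,v)=\max_g(\langle c_g,v\rangle+b_gw)$. This function is $\sqrt2$-Lipschitz and equals $wF(v/w)$ for $w>0$. Define
$$u(z)=\mathbb E_\mu[(1,x)\,\ell_z(x)].$$
This vector lies in the cone of step 3 of the pipeline.

**Step 1: smoothing.** For $z\sim N(0,I)$, we claim that
$$0\le\mathbb E_\mu F-\mathbb E_z\bar F(u(z))\le\sigma\sqrt{2\log G}.\tag{4}$$
The left inequality follows from $\bar F(u(z))\le\mathbb E_\mu[F(x)\ell_z(x)]$ and $\mathbb E_z\ell_z(x)=1$.

For the right one, let $g(z)$ be the piece of $F$ that is active at $\sigma z$. The function $z\mapsto\ell_z(x)$ is the density of $N(x/\sigma,I)$ relative to $N(0,I)$. So, with $x\sim\mu$, an independent $\xi\sim N(0,I)$, and $g=g(x/\sigma+\xi)$,
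$$\mathbb E_z\bar F(u(z))\ge\mathbb E[\langle c_g,x\rangle+b_g]=\mathbb E F(x+\sigma\xi)-\sigma\,\mathbb E\langle c_g,\xi\rangle.$$
The first term is at least $\mathbb E_\mu F$ by convexity. Also $\mathbb E\max_g\langle c_g,\xi\rangle\le\sqrt{2\log G}$. This proves (4).

**Step 2: estimating $u$.** The degree-$m$ part of $\ell_z(x)$ is
$$\frac{(\|x\|/\sigma)^m}{m!}\,\mathrm{He}_m\big(\langle x,z\rangle/\|x\|\big),$$
where $\mathrm{He}_m$ is the Hermite polynomial. These parts are orthogonal in $L^2(z)$, with squared norms $(L\|x\|^2/6)^m/m!$. For $\|x\|\le1$ and $m\ge L$, this is at most $(e/6)^m\le2^{-m}$.

Each coordinate of $(1,x)p_z(x)$ has degree at most $L$. By Lemma 4.1, the mean of $\hat u(z)$ given $z$ is $\mathbb E_\mu[(1,x)p_z(x)]$. Its $L^2(z)$ distance from $u(z)$ is therefore at most $\sqrt2\,(\sum_{m\ge L}2^{-m})^{1/2}=2\cdot2^{-L/2}$.

For the variance, note that $\|\hat\mu_k\|_1\le2^{L+1}$ and that $\hat\mu_k$ is supported on $\|x\|\le n$. For such $x$,
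$$\mathbb E_z\|(1,x)p_z(x)\|^2\le2n^2\cdot n^{2(L-1)}e^{L/6}.$$
One client's contribution thus has $L^2$ norm at most $2^{L+1}\sqrt2\,n^Le^{L/12}\le3(3n)^L$. Given $z$, the contributions are independent. Hence
$$\mathbb E\|\hat u(z)-u(z)\|\le2\cdot2^{-L/2}+3(3n)^L/\sqrt K\le5\cdot2^{-L/2}.\tag{5}$$
Projection onto the cone cannot increase this error.

**Step 3: sampling.** The Rademacher complexity of a maximum of $G$ classes is at most the sum of their complexities. This follows from $\max(a,b)=(a+b+|a-b|)/2$ and the contraction inequality. Each class here consists of linear forms of norm at most $\sqrt2$, and $\mathbb E\|u(z)\|^2\le2e^{L/6}$. Symmetrization, applied to each of the two one-sided suprema, gives
$$\mathbb E\sup_F\Big|\frac1M\sum_j\bar F(u(z_j))-\mathbb E_z\bar F(u(z))\Big|\le\frac{8Ge^{L/12}}{\sqrt M}\le8G\,2^{-L}.$$
Let $\Delta$ be the same supremum with $(w_j,v_j)$ in place of $u(z_j)$. By (5) and $G\le2^{L/2}$, we have $\mathbb E\Delta\le16\cdot2^{-L/2}$.

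**Step 4: normalizing.** Let $W=\frac1M\sum_jw_j$, so that $\frac1M\sum_j\bar F(w_j,v_j)=W\,\mathbb E_\nu F$. Taking $F\equiv1$ shows that $|W-1|\le\Delta$. Since $|F|\le2$ on the ball, we get $|\mathbb E_\nu F-\mathbb E_z\bar F(u(z))|\le3\Delta$. Together with (4) and $\sigma^2=6/L$, this proves the theorem. ∎

### A.4. Lemma 5.2

*Proof.* Call the variables $V_j$, and define formal power series in $s$ by
$$A(s)=\prod_j(1-sV_j)^{1/\kappa},\qquad\Gamma(s)=(1-s)^{1/\kappa-1}=\sum_r\gamma_rs^r.$$
Here $\gamma_r=\prod_{l=1}^r(1-\frac1{\kappa l})\in[2^{-r},1]$. Write $[s^r]$ for a coefficient, and $(\cdot)_{<L}$ for truncation to degrees below $L$ in $s$. Set
$$R=\gamma_{2L}^{-1}\,[s^{2L}]\Big((\Gamma A)_{<L}\cdot A^{-1}\Big).$$

For property 1, let $y_1,\dots,y_{L-1}$ be the values on the sets of equal variables. Then $\Gamma A=\prod_g(1-sy_g)$, which has degree below $L$. The truncation changes nothing, so $R=\gamma_{2L}^{-1}[s^{2L}]\Gamma=1$.

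For property 2, note that $a_j=[s^j]A$ and $a'_j=[s^j]A^{-1}$ are homogeneous of degree $j$ in the variables, and
$$\gamma_{2L}R=\sum_{r<L}\sum_{j\le r}\gamma_{r-j}\,a_j\,a'_{2L-r}.$$
Each term has degree $2L-(r-j)\in(L,2L]$.

For property 3, we use $|\binom{1/\kappa}{j}|\le|\binom{-1/\kappa}{j}|$ and $(n-1)/\kappa\le L$. These show that the absolute coefficient sums of $a_j$ and of $a'_j$ are at most $[s^j](1-s)^{-L}$. The absolute coefficient sum of $R$ is therefore at most
$$4^L\,[s^{2L}](1-s)^{-2L-1}=4^L\binom{4L}{2L}\le64^L.\qquad∎$$

### A.5. Theorem 5.1

Fix a small absolute constant $\beta\in(0,1/2]$. Put $D=\lfloor\log G/(0.3\beta)\rfloor$ and $a=\sqrt{\beta D}$. We work in the ball of radius $11\sqrt D$ and rescale afterwards. Throughout, $G$ is large and $c_0,c_1,\dots$ are positive absolute constants.

**Step 1: two codes.** Draw two codes, each consisting of $G$ independent $N(0,\beta I)$ vectors. Let $U$ and $U'$ be their uniform distributions. We claim that the codes can be fixed so that:

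- (i) the Gram matrix of all $2G$ codewords is entrywise within $a^2/1000$ of $a^2I$;
- (ii) $\|(U-U')*N(0,1.8I)\|_1\le G^{-c_1}$.

Each entry violates (i) with probability at most $2e^{-c_0D}$, where $c_0$ does not depend on $\beta$. There are $O(e^{0.6\beta D})$ entries. Taking $\beta\le c_0$ makes (i) hold with probability $1-o(1)$.

For (ii), let $q(y|v)$ be the density of $N(v,1.8I)$, and let $q(y)$ be its average over $v\sim N(0,\beta I)$. Under the joint law, $\iota=\log(q(y|v)/q(y))$ is a sum of $D$ i.i.d. subexponential variables with mean $\frac12\log(1+\beta/1.8)<0.28\beta$. With $\tau=0.29\beta D$, it follows that $\Pr(\iota>\tau)\le e^{-\Omega(D)}$.

Split $q(y|v)$ according to whether $\iota>\tau$. The code average of the part with $\iota\le\tau$ has variance at most $e^\tau q(y)^2/G$ at each $y$. Therefore
$$\mathbb E\|U*N(0,1.8I)-q\|_1\le2\Pr(\iota>\tau)+\sqrt{e^\tau/G}\le e^{-\Omega(D)}.$$
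The same holds for $U'$, and Markov's inequality gives (ii).

We need bounded noise. Let $\phi$ be the standard Gaussian density and $\chi(z)=\min\{1,(2\sqrt D-\|z\|)_+\}$. Let $\rho$ be the probability density proportional to $\phi\chi^2$. Gaussian concentration gives $\|\rho-\phi\|_1=O(e^{-D/3})$ and $\rho\le(1+o(1))\phi$. Define
$$B=U*\rho,\qquad B'=U'*\rho.$$
Both are supported in the ball of radius $3\sqrt D$.

**Step 2: no centers are good for both.** Call $\mathbb E\|x\|^2$ minus the cost the *gain*. Under either cost, each of $B$ and $B'$ has gain at least $0.999a^2$ with its own code as centers. We show that any $G$ centers have $G$-means gain at most $0.9a^2$ on $(B+B')/2$. On each of $B$ and $B'$, the equal-size gain is no larger than the $G$-means gain.

Let $u_1,\dots,u_G$ be unit vectors along the centers. By (3), it suffices to bound $\mathbb E\max_g\langle v+z,u_g\rangle^2$, where $v$ is uniform on all $2G$ codewords. We may take $z\sim N(0,I)$ at the price of a factor $1+o(1)$.

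Say that $u_g$ is *aligned* with $v$ if $|\langle v,u_g\rangle|>a/10$. By (i), the Gram matrix of any $r$ codewords has norm at most $(1+r/1000)a^2$. So each $u_g$ is aligned with fewer than $200$ codewords. It also has $|\langle v,u_g\rangle|>0.88a$ for at most one codeword.

Let $W=\max_g|\langle z,u_g\rangle|$. Let $W_v$ be the same maximum over the directions aligned with $v$, or $0$ if there are none. Then $\mathbb EW_v^2\le200G/(2G)=100$. Since $\sqrt{2\log2G}\le0.78a$, a union bound gives $\mathbb E(W-0.78a)_+^2\le2$. Pointwise,
$$\max_g|\langle v+z,u_g\rangle|\le\max\Big\{0.88a,\ \max_g|\langle v,u_g\rangle|\Big\}+W_v+(W-0.78a)_+.$$
The first term equals $0.88a$ for at least half of the codewords, and it never exceeds $\sqrt{1.001}\,a$. The left side thus has $L^2$ norm at most $0.943a+12$, which proves the bound on the gain.

It follows that $\mathrm{exc}(B,C)+\mathrm{exc}(B',C)\ge0.198a^2$ for all $C$. Let $\alpha,\alpha'$ be any distributions on our ball within $o(1)$ of $B,B'$ in total variation. Their costs differ from those of $B,B'$ by $o(D)$. After rescaling to the unit ball,
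$$\mathrm{exc}(\alpha,C)+\mathrm{exc}(\alpha',C)\ge\beta/700\quad\text{for all }C.\tag{6}$$
We set $\varepsilon_0=\beta/2000$.

**Step 3: exact cancellation.** View a dataset as an element of $(\mathbb R^D)^n$. Write
$$B^{\otimes n}-B'^{\otimes n}=\sum_{i=1}^nE_i,\qquad E_i=B'^{\otimes(i-1)}\otimes(B-B')\otimes B^{\otimes(n-i)}.$$
Fix $i$ and a vector $t$. For $j\ne i$, let $V_j$ be the translation that subtracts $t/(2L)$ from point $i$ and adds it to point $j$. These translations commute and act on signed measures. With $R$ from Lemma 5.2, define
$$\eta_i=\mathbb E_t\big[R\big((V_j)_{j\ne i}\big)\,E_i\big],\qquad t/4\sim\rho.$$
By property 2, no point moves by more than $\|t\|\le8\sqrt D$. So all points remain in the ball of radius $11\sqrt D$.

Fix any grouping, and consider the translations that the $V_j$ induce on the vector of group sums. The $\kappa-1$ partners of $i$ induce the identity. The $\kappa$ members of any other group all induce the same translation. Property 1 is a polynomial identity, so $R$ induces the identity. Thus *$\eta_i$ and $E_i$ have the same image under every grouping.*

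Next we show that $\eta_i$ is small. A monomial of $R$ adds $\lambda_jt$ to point $j$ and subtracts $\lambda t$ from point $i$, where $\lambda_j\ge0$ and $\lambda=\sum_j\lambda_j\in(1/2,1]$. Applied to $E_i$ and averaged over $t$, it gives a difference of two probability laws. These differ only in whether the codeword of point $i$ comes from $U$ or from $U'$.

Replace each use of $\rho$ by $\phi$, at a cost of $O(ne^{-D/3})$ in norm. Condition on the codewords and final positions of all points $j\ne i$. Then $t$ is an isotropic Gaussian with variance
$$\Big(\tfrac1{16}+\sum_j\lambda_j^2\Big)^{-1}\ge\big(\tfrac1{16}+\lambda^2\big)^{-1}.$$
Point $i$ is therefore its codeword, plus a shift common to both laws, plus independent Gaussian noise of variance at least $1+\lambda^2/(\frac1{16}+\lambda^2)\ge1.8$. By (ii), the two laws differ by at most $G^{-c_1}$.

Let $\eta=\sum_i\eta_i$. If $\kappa\le G^c$ and $L\le c\log G$ with $c$ small enough, property 3 gives
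$$\|\eta\|_1\le n\,64^L\big(G^{-c_1}+O(ne^{-D/3})\big)\le G^{-c_2}.$$
Write $\eta=\eta^+-\eta^-$ in positive and negative parts. They have equal mass, because each $E_i$ has total mass zero. With $Z=1+\|\eta^+\|_1$, define the probability measures
$$Q=(B^{\otimes n}+\eta^-)/Z,\qquad Q'=(B'^{\otimes n}+\eta^+)/Z.$$
Their difference is $\sum_i(E_i-\eta_i)/Z$. So they produce exactly the same distribution of messages.

**Step 4: proof of (a).** Let $\alpha$ and $\alpha'$ be the laws of a uniformly chosen point of a dataset drawn from $Q$ and from $Q'$. They satisfy (6). Give every client an independent dataset from $Q$, or give every client one from $Q'$. The server's output has the same law in both cases.

As $K\to\infty$, the pooled distribution converges in Wasserstein distance to $\alpha$ or $\alpha'$. Its costs therefore converge uniformly in $C$. By (6), in one of the two cases the expected excess is at least $\beta/1400-o(1)>\varepsilon_0$. Some realization of the federation then has expected excess at least $\varepsilon_0$.

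**Step 5: proof of (b).** Construct $\alpha$ and $\alpha'$ as above, using groups of size $2$ and $m=\lfloor c_3\log G\rfloor$ groups, with $c_3\le1/4$ small. The message laws agree, so Lemma 4.1 shows that $\alpha$ and $\alpha'$ agree on all polynomials of degree at most $m$. Now let $\kappa\ge\log G$, so that $\kappa\ge2(m+1)$. We bound $\|\alpha^{*\kappa}-\alpha'^{*\kappa}\|_1$.

Along any unit vector $u$, the Fisher information of $\rho$ is
$$\frac{\int\phi\,(2\partial_u\chi-\langle z,u\rangle\chi)^2}{\int\phi\chi^2}\le10.$$
The score of a sum of $r$ independent copies is the conditional expectation of their average score. Hence $\|\partial_u\rho^{*r}\|_1\le\sqrt{10/r}$.

Let $h=\rho^{*\lceil\kappa/2\rceil}$. Split its factors into $m+1$ blocks, each of size at least $\kappa/(4(m+1))$, and put one derivative on each block. For $\|x\|\le11\sqrt D$, and since $D=O(m)$, this gives
$$\frac{\|\partial_x^{m+1}h\|_1}{(m+1)!}\le\frac{\big(11\sqrt{40D(m+1)/\kappa}\big)^{m+1}}{(m+1)!}\le\Big(\frac{O(1)}{\sqrt\kappa}\Big)^{m+1}\le\kappa^{-(m+1)/4}.$$
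Expand $h(\cdot-x)$ to order $m$ in $x$. The Taylor polynomial integrates to zero against $\alpha-\alpha'$. So $\|(\alpha-\alpha')*h\|_1\le2\kappa^{-(m+1)/4}$.

Replace the $\kappa$ summands one at a time. Each summand is a codeword plus $\rho$-noise, except with probability at most $G^{-c_2}$. At each replacement, at least $\kappa/2$ of the other summands are of this form, except with probability at most $2^\kappa G^{-c_2(\kappa/2-1)}$. Therefore
$$\|\alpha^{*\kappa}-\alpha'^{*\kappa}\|_1\le2\kappa\Big(\kappa^{-(m+1)/4}+2^\kappa G^{-c_2(\kappa/2-1)}\Big)\le\kappa^{-c_4\log G}.$$

Finally, give every client a very large independent sample from $\alpha$, or give every client one from $\alpha'$. The pooled distribution is then arbitrarily close to $\alpha$ or $\alpha'$, and the server sees $KL$ independent group sums. If $KL\le\kappa^{c\log G}$ with $c<c_4$, the two laws of its input differ by $o(1)$ in total variation. By (6), its expected excess is at least $\beta/1400-o(1)>\varepsilon_0$ in one of the two cases. ∎
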